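\documentclass{article}

\usepackage[english]{babel}\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}\subsectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Sharp lower bounds for additive/multiplicative Schwarz preconditioning of Toeplitz sequences with asymmetric zeros,\\ with applications to GLT preconditioning}
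\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garoni, Rifqui and Serra-Capizzano computed the symbols of the block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners of a generalized locally Toeplitz (GLT) sequence, and predicted that these preconditioners are efficient. We study how far their results can be strengthened to convergence bounds in a favorable setting: positive definite Toeplitz matrices with a scalar symbol, and fixed subdomains with fixed overlaps.
(a)~Suppose that a univariate symbol has finitely many zeros, each of finite order on either side, and let $\Delta$ be the largest difference between the two orders at a zero. For the subdomains $[0,b]$ and $[a,1]$ with $0<a<b<1$, the AS-preconditioned matrix of size $n$ has condition number $n^{\Delta\omega+o(1)}$, where
\[ \omega=\frac2\pi\arcsin\sqrt{\frac{a(1-b)}{b(1-a)}}. \]
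The number of MS sweeps obeys the same law, and the law extends to any fixed number of overlapping intervals.
(b)~There is a real symmetric $2$-level Toeplitz sequence, with a Lipschitz symbol vanishing at two points only, for which the conjugate gradient method with AS on the corresponding strips needs $n^{\omega/2+o(1)}$ iterations in the worst case. No fixed overlap makes this number bounded, although the preconditioned eigenvalues are clustered at $\{1,2\}$.
(c)~In any dimension, the condition number stays bounded if the symbol is a doubling weight. The converse holds for symbols satisfying a non-concentration condition and subdomains of diameter less than $1$.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}\label{sec:i}

Let $\{A_n\}_n$ be a sequence of matrices of growing size, and suppose that linear systems with matrix $A_n$ are solved by a Krylov method with preconditioner $P_n$. If $\{A_n\}_n$ and $\{P_n\}_n$ are generalized locally Toeplitz (GLT) sequences \cite{GLTbookI,GLTbookII}, their symbols describe the bulk of the singular values, and often of the eigenvalues, of $P_n^{-1}A_n$. The symbols carry no information on the outliers.

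Garoni, Rifqui and Serra-Capizzano \cite{GRS} computed the symbols of the block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners of a multilevel GLT sequence, extending the unilevel results of \cite{GLH,RRS1}. Let $\{A_n\}_n$ be a Hermitian positive definite (HPD) GLT sequence whose scalar symbol is nonzero a.e., and let $\{\Omega_1,\ldots,\Omega_\nu\}$ be a fixed cover of $[0,1]^d$ by Peano--Jordan measurable sets. Then \cite[Theorems~7.3 and~8.1]{GRS} give
\begin{equation}\label{cluster}
\{(P_n^{AS})^{-1}A_n\}_n\sim_\lambda\sum_{i=1}^\nu\chi_{\Omega_i},\qquad\{(P_n^{MS})^{-1}A_n\}_n\sim_{\rm GLT}1.
\end{equation}
In particular, all but a vanishing fraction of the eigenvalues of $(P_n^{AS})^{-1}A_n$ approach $\{1,\ldots,\nu\}$. On this basis, \cite[Remark~8.1]{GRS} predicts that the preconditioners are efficient, and iteration counts independent of $n$ are observed in \cite[Example~8.1]{GRS}. This raises the following question.
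\begin{quote}
{\em Can \eqref{cluster} be strengthened to a convergence bound independent of $n$, at least for Toeplitz matrices $A_n=T_n(f)$ and overlaps of fixed width? If not, how much does the overlap gain?}
\end{quote}
We show that the first answer is negative already for $f(\theta)=\theta^2+\theta+|\theta|$, which has a single zero, of order $2$ from the left and of order $1$ from the right. For symbols of this kind we answer the second question with an exact exponent. For $0<a<b<1$, set
\begin{equation}\label{omega}
\omega(a,b)=\frac2\pi\arcsin\sqrt{\frac{a(1-b)}{b(1-a)}}\ \in(0,1).
\end{equation}
Our main results (Theorems~\ref{arcsine}, \ref{doubling} and~\ref{krylov}) are the following.
\begin{itemize}[nolistsep,leftmargin=*]
\item Let $d=1$, let $f\ge0$ have finitely many zeros of finite one-sided orders, and let $\Delta$ be the largest difference between the two orders at a zero. For a fixed cover by intervals with overlaps $[a_i,b_i]$, the condition number of $(P_n^{AS})^{-1}T_n(f)$ is
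\[ n^{\Delta\omega+o(1)},\qquad\omega=\max_i\omega(a_i,b_i). \]
This is also the number of MS sweeps needed to halve the error. If $\Delta>0$, a polynomial lower bound follows for every cover by a fixed number of sets with diameters bounded away from $1$, which includes BJ and BGS.
\item For every $d\ge2$ there are real symmetric $d$-level Toeplitz sequences, with symbols vanishing at two points only, for which the preconditioned conjugate gradient (PCG) method with AS on overlapping strips needs $n^{\Delta\omega/2+o(1)}$ iterations in the worst case, with $\Delta>0$. For two strips, the same exponent holds for the best Krylov acceleration of MS.
\item For every $d\ge1$ and every fixed overlapping cover, the condition number is bounded if $f$ is a doubling weight. Conversely, boundedness forces $f$ to be doubling, provided that the subdomains have diameter less than $1$ and $f$ satisfies a non-concentration condition, which all doubling weights satisfy.
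\end{itemize}
The relations \eqref{cluster} hold for all the examples in the first two items. Thus, our results do not contradict the theorems of \cite{GRS}; they limit what can be inferred from them.

The closest earlier work is as follows. Rifqui, Ratnani and Serra-Capizzano \cite{RRS2} prove clustering results for Schwarz-preconditioned GLT sequences, and they point out that outliers near zero can be harmful and are often difficult to estimate. Ching, Ng and Wen \cite{CNW} bound the spectrum, up to a fixed number of outliers, for block diagonal preconditioning of certain block Toeplitz matrices. For elliptic differential problems, mesh-independent convergence with fixed overlap is classical \cite{TW}. For two semi-infinite index sets, positivity of the angle between the corresponding subspaces of $L^2(f)$ is characterized by the theorems of Helson--Szeg\H o \cite{HSz} and Helson--Sarason \cite{HSa}, which concern adjacent sets and sets separated by a fixed gap, respectively. To our knowledge, the exponent \eqref{omega} and the doubling criterion for finite sections with proportional overlap are new. Techniques borrowed from other sources are credited where they are used.

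Section~\ref{sec:def} fixes the notation and recalls the preconditioners. Section~\ref{sec:prel} contains the analytic tools. Section~\ref{sec:main} contains the results on condition numbers, and Section~\ref{sec:app} those on iteration counts. Section~\ref{sec:c} lists some open problems.

\section{Toeplitz matrices and BJ/BGS/AS/MS preconditioners}\label{sec:def}

Let $\TT=\RR/2\pi\mathbb Z$. Functions on $\TT^d$ are identified with periodic functions on $\RR^d$, and $|\cdot|$ is the maximum norm of $\RR^d$. For a finitely supported sequence $u=(u_k)_{k\in\mathbb Z^d}$ and a weight $w\ge0$ in $L^1(\TT^d)$, set
\[ \hat u(\theta)=\sum_ku_k\ee^{\ii k\cdot\theta},\qquad\|u\|_w^2=\frac1{(2\pi)^d}\int_{\TT^d}|\hat u(\theta)|^2w(\theta)\dd\theta. \]
We identify $\CC^{n^d}$ with the sequences supported in $\{1,\ldots,n\}^d$. Let $f\in L^1(\TT^d)$ be nonnegative and not zero a.e. The $d$-level Toeplitz matrix $A=T_n(f)$ with level orders $n,\ldots,n$ satisfies $u^*Au=\|u\|_f^2$. Hence it is HPD and $\|\cdot\|_f$ is its energy norm. We use the same notation for the induced matrix norm.

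We write $X\lesssim Y$ if $X\le CY$ for all large $n$, with $C$ independent of $n$, of the vectors and points involved, and of the shift $t$ introduced in Section~\ref{sec:zeros}. The relation $X\asymp Y$ means $X\lesssim Y\lesssim X$. We write $X\lessapprox Y$ if $X\lesssim n^\delta Y$ for every fixed $\delta>0$.

\begin{definition}[\textbf{Schwarz preconditioners} {\cite[Definition~5.5]{GRS}}]
Let $\{\Omega_1,\ldots,\Omega_\nu\}$ be a cover of $[0,1]^d$. Let $V_i\subseteq\CC^{n^d}$ be the space of vectors supported in $\{k:k/n\in\Omega_i\}$, and let $R_i$ be the corresponding restriction matrix. Then $\Pi_i=R_i^T(R_iAR_i^T)^{-1}R_iA$ is the projection onto $V_i$ that is orthogonal in the energy inner product. The AS and MS preconditioners are defined by
\[ (P_n^{AS})^{-1}A=\Pi_1+\ldots+\Pi_\nu,\qquad(P_n^{MS})^{-1}A=I-E,\qquad E=(I-\Pi_\nu)\cdots(I-\Pi_1). \]
\end{definition}

For a partition, these are the BJ and BGS preconditioners \cite[Theorem~6.2]{GRS}. The matrix $E$ propagates the error through one sweep of the MS iteration.

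\begin{definition}[\textbf{splitting constant}]
The splitting constant of $f$ with respect to the cover is
\[ S_n(f)=\max_{\|u\|_f=1}\,\min\Biggl\{\sum_{i=1}^\nu\|u^{(i)}\|_f^2:\ u=\sum_{i=1}^\nu u^{(i)},\ u^{(i)}\in V_i\Biggr\}. \]
\end{definition}

By the condition number of $(P_n^{AS})^{-1}A$ we mean the ratio of its extreme eigenvalues. The next lemma collects known facts. The argument for the lower bound in item~2 is that of the noncommutative union bound \cite{Sen}.

\begin{lemma}\label{abstract}
Let $\lambda$ be the smallest eigenvalue of $(P_n^{AS})^{-1}A$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item We have $\lambda=1/S_n(f)\le\nu$, and the condition number lies between $S_n(f)$ and $\nu S_n(f)$.
\item For every $k\ge1$, we have $1-\sqrt{k\lambda}\le\|E^k\|_f\le(1-\lambda/\nu^2)^{k/2}$. Hence the least $k$ with $\|E^k\|_f\le\frac12$ lies between $S_n(f)/4$ and $\lceil2\nu^2S_n(f)\rceil$.
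\end{enumerate}
\end{lemma}
\begin{proof}
1. The minimum in the definition of $S_n(f)$ equals $u^*P_n^{AS}u$ \cite[Lemma~2.5]{TW}. The largest eigenvalue of a nonzero sum of $\nu$ orthogonal projections lies in $[1,\nu]$.

2. Let $u$ be an eigenvector for $\lambda$ with $\|u\|_f=1$, so that $\sum_i\|\Pi_iu\|_f^2=\lambda$. For every $v$, the decomposition $u-(I-\Pi_i)v=\Pi_iu+(I-\Pi_i)(u-v)$ is orthogonal. Using it for each of the $k\nu$ factors of $E^k$, we get $\|u-E^ku\|_f^2\le k\lambda$, which gives the lower bound.

Now let $u$ be arbitrary, and set $y_i=\Pi_i(I-\Pi_{i-1})\cdots(I-\Pi_1)u$. Then $\|u\|_f^2-\|Eu\|_f^2=\sum_i\|y_i\|_f^2$ and $\Pi_iu=\Pi_i(y_1+\ldots+y_i)$. Thus $\lambda\|u\|_f^2\le\sum_i\|\Pi_iu\|_f^2\le\nu^2(\|u\|_f^2-\|Eu\|_f^2)$, which gives the upper bound.
\end{proof}

\section{Preliminaries}\label{sec:prel}

In this section $d=1$. We regularize the symbol in Section~\ref{sec:zeros}, prove three sampling estimates in Section~\ref{sec:sampling}, and construct the analytic functions to be sampled in Section~\ref{sec:conformal}.

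\subsection{Zeros of finite one-sided orders}\label{sec:zeros}

\begin{definition}[\textbf{zeros of finite one-sided orders}]\label{orders}
A measurable function $f:\TT\to[0,\infty)$ has zeros of finite one-sided orders if there are finitely many points $\theta_j\in\TT$, real numbers $\alpha_j^\pm\ge0$, and $\rho\in(0,1]$ such that the arcs $J_j=[\theta_j-\rho,\theta_j+\rho]$ are disjoint and
\[ f(\theta_j\pm x)\asymp x^{\alpha_j^\pm}\quad\mbox{for }0<x\le\rho,\qquad f\asymp1\quad\mbox{outside the arcs }J_j. \]
We assume that there is at least one point $\theta_j$, and we set $\Delta=\max_j|\alpha_j^+-\alpha_j^-|$ and $\gamma=\max_{j,\pm}\alpha_j^\pm$.
\end{definition}

For use in Section~\ref{sec:app}, we treat simultaneously all the symbols $f+t$ with $t$ in a fixed interval $[0,t_0]$. Define
\begin{equation}\label{contrast}
m_j^\pm=n^{-\alpha_j^\pm}+t,\qquad K=K_n(t)=\max_j\max\biggl\{\frac{m_j^+}{m_j^-},\frac{m_j^-}{m_j^+}\biggr\},\qquad\epsilon=K^{-1/2}.
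\end{equation}
The number $K$ is the contrast of $f+t$ at the scale $1/n$. It satisfies $1\le K\le n^\Delta=K_n(0)$. The regularized symbol $w$ is defined by
\[ w(\theta_j\pm x)=(x+1/n)^{\alpha_j^\pm}+t\quad\mbox{for }0<x\le\rho,\qquad w=1+t\quad\mbox{outside the arcs }J_j. \]
Note that $n^{-\gamma}\le w\lesssim1$ and $f+t\lesssim w$.

\begin{lemma}\label{regularize}
For $u\in\CC^n$, we have $\|u\|_{f+t}\lesssim\|u\|_w\lessapprox\|u\|_{f+t}$.
\end{lemma}
\begin{proof}
Only the second inequality needs a proof. Fix $\delta>0$ and an integer $L$ with $2\delta L>\gamma$, and let $h=n^{-1-\delta}$. At points whose distance from every $\theta_j$ is at least $h$, we have $w\lesssim n^{\delta\gamma}(f+t)$. The remaining points form finitely many arcs of length $h$ with an endpoint at some $\theta_j$. Let $I=(\theta_j,\theta_j+h)$ be one of them, the left side being analogous, and let $I'=(\theta_j+h,\theta_j+2h)$. On $I\cup I'$ we have $w\asymp m_j^+$.

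Let $q$ be the Taylor polynomial of $\hat u$ at $\theta_j$ of degree $L-1$, and let $\|u\|$ be the Euclidean norm. Since $|\hat u^{(L)}|\le n^{L+1/2}\|u\|$, we have $|\hat u-q|\lesssim n^{1/2-\delta L}\|u\|$ on $I\cup I'$. Moreover, $\int_I|q|^2\lesssim\int_{I'}|q|^2$ by scaling and the equivalence of norms on polynomials of degree less than $L$. Hence
\[ \int_I|\hat u|^2w\lesssim\int_{I'}|\hat u|^2w+n^{-2\delta L}\|u\|^2. \]
Since $\|u\|^2\le n^\gamma\|u\|_w^2$, we obtain $\|u\|_w^2\lesssim n^{\delta\gamma}\|u\|_{f+t}^2+n^{\gamma-2\delta L}\|u\|_w^2$. For large $n$, the last term is absorbed by the left-hand side.
\end{proof}

\subsection{Sampling estimates}\label{sec:sampling}

Fix an integer $N\ge1+\gamma/2$. For $g$ in the Sobolev space $H^N(\RR)$, write $g(x)=\int_\RR\check g(s)\ee^{\ii sx}\dd s$ and define
\[ \tn{g}^2=\int_\RR|\check g(s)|^2(1+|s|)^2D(s)\dd s,\qquad D(s)=\begin{cases}(1+|s|)^\gamma,&s\ge0,\\K(1+|s|)^\gamma,&s<0.\end{cases} \]
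By Plancherel's theorem,
\begin{equation}\label{sobolev}
\tn{g}\lesssim\epsilon^{-1}\|g\|_{H^N}\quad\mbox{in general},\qquad\tn{g}\lesssim\|g\|_{H^N}\quad\mbox{if }\check g=0\mbox{ on }(-\infty,0).
\end{equation}
We denote by $g[n]$ the sequence $(g(k/n))_{k\in\mathbb Z}$. Products of sequences are componentwise.

\begin{lemma}\label{sampling}
Let $g\in H^N(\RR)$ and let $u$ be a finitely supported sequence on $\mathbb Z$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $\alpha_j^-\ge\alpha_j^+$ for every $j$, then
\begin{equation}\label{multiplier}
\|g[n]u\|_w\lesssim\tn{g}\,\|u\|_w.
\end{equation}
\item If $\theta_1=0$ and $m_1^+=Km_1^-$, then
\begin{align}
\biggl|\sum_kg(k/n)u_k\biggr|^2&\lesssim\frac n{m_1^+}\tn{g}^2\|u\|_w^2,\label{functional}\\
\|g[n]\|_w^2&\lesssim nm_1^-\tn{g}^2\qquad\mbox{if }g\in C_c^\infty(\RR).\label{vector}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
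1. We first show that, for every $s\in\RR$ and a.e.\ $\theta$,
\begin{equation}\label{tempered}
w(\theta-s/n)\lesssim D(s)w(\theta).
\end{equation}
If $|s|\ge\rho n/4$, this follows from $n^{-\gamma}\le w\lesssim1$. If $\theta$ has distance at least $\rho/2$ from every $\theta_j$, it follows from $w(\theta)\asymp1$. Otherwise, $\theta$ and $\theta-s/n$ lie in the same arc $J_j$, at distances $x$ and $x'$ from $\theta_j$. If they are on the same side of $\theta_j$, we use $x'+1/n\le(1+|s|)(x+1/n)$. If they are on opposite sides, then $x'\le|s|/n$. For $s>0$ this gives $w(\theta-s/n)\le(1+|s|)^\gamma m_j^-$, where $m_j^-\le m_j^+\le w(\theta)$. For $s<0$ it gives $w(\theta-s/n)\le(1+|s|)^\gamma m_j^+$, where $m_j^+\le Km_j^-\le Kw(\theta)$. This proves \eqref{tempered}.

We have $\widehat{g[n]u}(\theta)=\int\check g(s)\hat u(\theta+s/n)\dd s$. By Minkowski's inequality, \eqref{tempered} and the Cauchy--Schwarz inequality,
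\[ \|g[n]u\|_w\lesssim\|u\|_w\int_\RR|\check g(s)|D(s)^{1/2}\dd s\lesssim\tn{g}\,\|u\|_w. \]

2. For a.e.\ $s\in\RR$,
\begin{equation}\label{at-zero}
\frac1{w(s/n)}\lesssim\frac{D(s)}{m_1^+},\qquad w(-s/n)\lesssim m_1^-D(s).
\end{equation}
For $|s|\le\rho n$, this follows from the definition of $w$ and from $m_1^+=Km_1^-$. For $|s|>\rho n$, it follows from $D(s)\gtrsim n^\gamma$, because $w$ and $m_1^\pm$ lie between $n^{-\gamma}$ and a constant. We also use the bound
\begin{equation}\label{periodize}
\sum_{l\in\mathbb Z}(1+n|\theta+2\pi l|)^{-2}\lesssim1.
\end{equation}
Since $\sum_kg(k/n)u_k=\int\check g(s)\hat u(s/n)\dd s$, the left-hand side of \eqref{functional} is at most
\[ \int_\RR\frac{|\check g(s)|^2(1+|s|)^2}{w(s/n)}\dd s\ \int_\RR\frac{|\hat u(s/n)|^2w(s/n)}{(1+|s|)^2}\dd s. \]
The first factor is $\lesssim\tn{g}^2/m_1^+$ by \eqref{at-zero}, and the second is $\lesssim n\|u\|_w^2$ by \eqref{periodize}. This proves \eqref{functional}.

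For $g\in C_c^\infty(\RR)$, Poisson summation gives $\widehat{g[n]}(\theta)=2\pi n\sum_l\check g(-n(\theta+2\pi l))$. By the Cauchy--Schwarz inequality and \eqref{periodize},
\[ \|g[n]\|_w^2\lesssim n\int_\RR|\check g(s)|^2(1+|s|)^2w(-s/n)\dd s, \]
and \eqref{vector} follows from \eqref{at-zero}.
\end{proof}

\subsection{Conformal normalization of an overlap}\label{sec:conformal}

For $0<\sigma<1$, let $\Gamma_\sigma=\{\ee^{\ii\theta}:|\theta|\le\pi\sigma/2\}$. The next lemma identifies $\omega(a,b)$ as the harmonic measure of $[0,a]\cup[b,1]$ at a suitable point of the upper half-plane.

\begin{lemma}\label{moebius}
Let $0<a<b<1$ and $\omega=\omega(a,b)$. There is a M\"obius map $\psi$ of the upper half-plane onto the unit disc such that
\[ \psi([0,a])=-\Gamma_\omega,\qquad\psi([a,b])=-\ii\Gamma_{1-\omega},\qquad\psi([b,1])=\Gamma_\omega,\qquad\psi\bigl((\RR\cup\{\infty\})\setminus(0,1)\bigr)=\ii\Gamma_{1-\omega}. \]
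Its derivative is $\psi'=r^2$, where $r(x)=c/(x-\zeta)$ with $c\ne0$ and ${\rm Im}\,\zeta<0$. For every entire function $G$,
\begin{equation}\label{hardy}
\tn{G\circ\psi-G(\psi(\infty))}+\tn{r\,(G\circ\psi)}\lesssim\max_{0\le l\le N}\max_{|z|\le1}|G^{(l)}(z)|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi=\pi\omega/2$. The points $-\ee^{-\ii\phi},-\ee^{\ii\phi},\ee^{-\ii\phi},\ee^{\ii\phi}$ are in counterclockwise order, and their cross-ratio $\frac{(z_1-z_2)(z_3-z_4)}{(z_1-z_3)(z_2-z_4)}$ is $\sin^2\phi$. By \eqref{omega}, this is also the cross-ratio of $0,a,b,1$. Hence $\psi$ exists, and its pole $\zeta$ is in the lower half-plane.

The two functions in \eqref{hardy} are analytic and $O(|r|)$ in the closed upper half-plane. By the Paley--Wiener theorem, their transforms vanish on $(-\infty,0)$. On $\RR$, their derivatives of order at most $N$ are bounded by a constant times $(1+|x|)^{-1}$ times the right-hand side of \eqref{hardy}. It remains to apply \eqref{sobolev}.
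\end{proof}

\begin{lemma}\label{phase}
Let $0<\sigma<1$ and $\tau>0$. There is a polynomial $\Phi$, depending only on $\sigma$ and $\tau$, such that $\re\Phi\ge0$ on the closed unit disc, $\re\Phi>1$ on $\Gamma_\sigma$, $\Phi$ is real on $\RR$, and
\begin{equation}\label{saddle}
\int_{-1}^1\epsilon^{\Phi(y)+\Phi(-y)}\dd y\gtrsim\epsilon^{\sigma+\tau}.
\end{equation}
Moreover, for every fixed $l\ge0$,
\begin{equation}\label{derivatives}
\biggl|\frac{\dd^l}{\dd z^l}\epsilon^{\Phi(z)}\biggr|\lessapprox\epsilon^{\re\Phi(z)},\qquad|z|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Take an even, positive, continuous function on $\TT$ that exceeds $1$ on $[-\pi\sigma/2,\pi\sigma/2]$ and has mean less than $(\sigma+\tau)/2$. A Fej\'er mean $\sum_kc_k\cos(k\theta)$ of high order has the same properties. Set $\Phi(z)=\sum_kc_kz^k$. Then $\re\Phi\ge0$ on the disc by the minimum principle. Since $2\Phi(0)<\sigma+\tau$, the positive integrand in \eqref{saddle} is at least $\epsilon^{\sigma+\tau}$ on a fixed neighborhood of $0$. Finally, \eqref{derivatives} holds because $|\log\epsilon|\lesssim\log n$.
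\end{proof}

\section{Main results}\label{sec:main}

\subsection{The exact exponent for asymmetric zeros}

\begin{definition}[\textbf{interval cover}]\label{interval}
An interval cover of $[0,1]$ is a family $\Omega_i=[a_{i-1},b_i]$, $i=1,\ldots,\nu$, with $\nu\ge2$, independent of $n$, such that
\[ 0=a_0<a_1<\ldots<a_{\nu-1},\qquad b_1<\ldots<b_{\nu-1}<b_\nu=1,\qquad a_i<b_i\quad(1\le i\le\nu-1). \]
Its exponent is $\max_{1\le i\le\nu-1}\omega(a_i,b_i)$.
\end{definition}

The idea behind our first main result is the following. Multiplication by a function analytic in the upper half-plane moves frequencies in one direction only. If this is the direction in which the symbol drops, the multiplication is harmless in the energy norm. The best cutoff functions are therefore nearly analytic, and their size is governed by harmonic measure.

\begin{theorem}\label{arcsine}
Let $f$ have zeros of finite one-sided orders, and consider an interval cover with exponent $\omega$. Then, uniformly for $t\in[0,t_0]$,
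\begin{equation}\label{law}
K_n(t)^\omega\lessapprox S_n(f+t)\lessapprox K_n(t)^\omega.
\end{equation}
In particular, for $A=T_n(f)$, the condition number of $(P_n^{AS})^{-1}A$ and the least number $k$ of MS sweeps with $\|E^k\|_f\le\frac12$ are both equal to $n^{\Delta\omega+o(1)}$.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{law} with $t=0$ and Lemma~\ref{abstract}. By Lemma~\ref{regularize}, it suffices to prove \eqref{law} for $S_n(w)$.

We say that $v\in\CC^n$ is an $(a,b)$-cut of $u\in\CC^n$ if $v_k=u_k$ for $k/n<a$ and $v_k=0$ for $k/n>b$. If $u=\sum_lu^{(l)}$ with $u^{(l)}\in V_l$, then $u^{(1)}+\ldots+u^{(i)}$ is an $(a_i,b_i)$-cut of $u$. Conversely, let $v^{(i)}$ be an $(a_i,b_i)$-cut of $u$ for $1\le i\le\nu-1$, and put $v^{(0)}=0$, $v^{(\nu)}=u$. Then the vectors $v^{(i)}-v^{(i-1)}$ belong to $V_i$ and add up to $u$. Since $\nu$ is fixed and $K=\epsilon^{-2}\le n^\Delta$, it is enough to prove the following two claims. In them, $0<a<b<1$ are fixed, $\omega=\omega(a,b)$, and $\tau\in(0,\omega)$ is fixed but arbitrarily small.
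\begin{enumerate}[nolistsep,leftmargin=25pt]
\item[(U)] Every $u\in\CC^n$ has an $(a,b)$-cut $v$ with $\|v\|_w\lessapprox\epsilon^{-\omega-\tau}\|u\|_w$.
\item[(L)] If $\epsilon$ is below a positive constant, there is $u\ne0$ all of whose $(a,b)$-cuts $v$ satisfy $\|v\|_w\gtrapprox\epsilon^{-\omega+\tau}\|u\|_w$.
\end{enumerate}
For the values of $\epsilon$ excluded in (L), $K$ is bounded and the lower bound in \eqref{law} follows from $S_n\ge1/\nu$. Let $\psi$ and $r$ be as in Lemma~\ref{moebius}.

\medskip

\noindent{\em Proof of (L).}
Choose the zero at which the maximum in \eqref{contrast} is attained. Translating the symbol corresponds to multiplying $u_k$ by a factor $\ee^{\ii k\theta_0}$, and reflecting it corresponds to conjugating $u$. Both operations preserve cuts. We may therefore assume that $\theta_1=0$ and $m_1^+=Km_1^-$.

Take $\Phi$ from Lemma~\ref{phase} with $\sigma=1-\omega$, and set
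\[ U_0(x)=r(x)\,\epsilon^{\Phi(-\ii\psi(x))},\qquad W_0(x)=r(x)\,\epsilon^{\Phi(\ii\psi(x))}. \]
By Lemma~\ref{moebius}, the set $\{x\in\RR:\re\Phi(-\ii\psi(x))\le1\}$ is a compact subset of $(0,1)$. Choose $\eta_1\in C_c^\infty(0,1)$ equal to $1$ near it. Similarly, the open set $\{x\in\RR:\re\Phi(\ii\psi(x))>1\}$ contains $[a,b]$. Choose $\eta_2\in C_c^\infty(\RR)$ supported in it and equal to $1$ near $[a,b]$. Both functions are independent of $n$ and $t$. Define
\[ U=\eta_1U_0,\qquad W=(1-\eta_2)W_0,\qquad u=U[n]\in\CC^n. \]
By \eqref{hardy} and \eqref{derivatives}, we have $\tn{U_0},\tn{W_0}\lessapprox1$. By \eqref{derivatives} and the choice of $\eta_1,\eta_2$, the $H^N$ norms of $U-U_0$ and $W-W_0$ are $\lessapprox\epsilon$. Hence $\tn{U},\tn{W}\lessapprox1$ by \eqref{sobolev}. It follows from \eqref{vector} and \eqref{functional} that
\begin{equation}\label{two-bounds}
\|u\|_w^2\lessapprox nm_1^-,\qquad\biggl|\sum_kW(k/n)v_k\biggr|^2\lessapprox\frac n{m_1^+}\|v\|_w^2\quad\mbox{for all }v\in\CC^n.
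\end{equation}

Let $v$ be any $(a,b)$-cut of $u$. Since $W$ vanishes on $[a,b]$, the sum in \eqref{two-bounds} does not depend on the choice of $v$:
\begin{equation}\label{riemann}
\frac1n\sum_kW(k/n)v_k=\frac1n\sum_{0<k/n<a}U(k/n)W(k/n)=\int_0^aU(x)W(x)\dd x+O(\epsilon).
\end{equation}
To justify the last equality, note that the restriction of $UW$ to $(0,a)$ has compact support, and its derivatives of every fixed order are $\lessapprox1$. By Poisson summation, the quadrature error is then smaller than every fixed power of $1/n$, while $\epsilon\ge n^{-\Delta/2}$.

With $z=\psi(x)$ we have $U_0W_0\,\dd x=\epsilon^{\Phi(-\ii z)+\Phi(\ii z)}\dd z$. Let $\mathcal C$ be the left half of the unit circle, oriented from $\ii$ to $-\ii$. It contains $\psi([0,a])$. The integrand has modulus at most $\epsilon$ on $\mathcal C\setminus\psi([0,a])$, and also at every point $\psi(x)$ with $\eta_1(x)(1-\eta_2(x))\ne1$. Hence, by Cauchy's theorem,
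\[ \int_0^aUW\dd x=\int_{\mathcal C}\epsilon^{\Phi(-\ii z)+\Phi(\ii z)}\dd z+O(\epsilon)=-\ii\int_{-1}^1\epsilon^{\Phi(y)+\Phi(-y)}\dd y+O(\epsilon). \]
The last integral is $\gtrsim\epsilon^{1-\omega+\tau}$ by \eqref{saddle}. As $\tau<\omega$, it dominates the error terms when $\epsilon$ is below a constant. Thus \eqref{riemann} has modulus $\gtrsim\epsilon^{1-\omega+\tau}$, and in particular $u\ne0$. From \eqref{two-bounds} and $m_1^+\epsilon^2=m_1^-$, we conclude that
\[ \|v\|_w^2\gtrapprox nm_1^+\epsilon^{2(1-\omega+\tau)}=nm_1^-\epsilon^{-2(\omega-\tau)}\gtrapprox\epsilon^{-2(\omega-\tau)}\|u\|_w^2. \]

\medskip

\noindent{\em Proof of (U).}
Now take $\Phi$ from Lemma~\ref{phase} with $\sigma=\omega$. Set $\Theta(z)=\Phi(z)+\Phi(-z)$ and
\[ G(z)=\int_z^1\epsilon^{\Theta(\xi)}\dd\xi\bigg/\int_{-1}^1\epsilon^{\Theta(\xi)}\dd\xi,\qquad g=G\circ\psi. \]
The function $G$ is entire, with $G(-1)=1$ and $G(1)=0$. By \eqref{hardy}--\eqref{derivatives},
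\[ |g(\infty)|+\tn{g-g(\infty)}\lessapprox\epsilon^{-\omega-\tau}. \]
Choose disjoint bounded open intervals $I_1\supset[0,a]$ and $I_2\supset[b,1]$ on which $\re\Theta\circ\psi>1$. On these intervals, the derivatives of $g$ of orders $1,\ldots,N$ are $\lessapprox\epsilon^{1-\omega-\tau}$. Since $\psi^{-1}(-1)\in I_1$ and $\psi^{-1}(1)\in I_2$, the same bound holds for $g-1$ on $I_1$ and for $g$ on $I_2$. Choose new fixed functions $\eta_1\in C_c^\infty(I_1)$ and $\eta_2\in C_c^\infty(I_2)$, equal to $1$ near $[0,a]$ and near $[b,1]$, respectively, and set
\[ \chi=g-\eta_1(g-1)-\eta_2g. \]
Then $\chi=1$ on a fixed neighborhood of $[0,a]$ and $\chi=0$ on a fixed neighborhood of $[b,1]$. By \eqref{sobolev},
\begin{equation}\label{cutoff}
|g(\infty)|+\tn{\chi-g(\infty)}\lessapprox\epsilon^{-\omega-\tau}.
\end{equation}
If $\alpha_j^-\ge\alpha_j^+$ for all $j$, then $v=\chi[n]u$ satisfies (U) by \eqref{multiplier}.

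In general, call an arc $J_j$ positive if $\alpha_j^-\ge\alpha_j^+$ and negative otherwise. Let $w^+$ be the weight obtained from $w$ by setting the orders to zero on the negative arcs, and let $w^-$ be obtained by doing so on the positive arcs. Then $w\lesssim w^\pm$, and the contrasts of $w^\pm$ are at most $K$. Item~1 of Lemma~\ref{sampling} applies to $w^+$ and to the reflection of $w^-$. By \eqref{cutoff}, for every finitely supported sequence $y$,
\begin{equation}\label{both}
\|\chi[n]y\|_{w^+}\lessapprox\epsilon^{-\omega-\tau}\|y\|_{w^+},\qquad\|\overline\chi[n]y\|_{w^-}\lessapprox\epsilon^{-\omega-\tau}\|y\|_{w^-}.
\end{equation}
Fix a smooth function $\varphi:\TT\to[0,1]$ equal to $1$ on the positive arcs and to $0$ on the negative arcs. Its Fourier sum $\varphi_n$ of degree $\lfloor\sqrt n\rfloor$ satisfies $|\varphi_n-\varphi|^2\lesssim n^{-\gamma}\le w$. Hence $|\varphi_n|^2w^+\lesssim w$ and $|1-\varphi_n|^2w^-\lesssim w$.

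Given $u\in\CC^n$, write $u=u^++u^-$ with $\widehat{u^+}=\varphi_n\hat u$. Then $\|u^\pm\|_{w^\pm}\lesssim\|u\|_w$, and $u^\pm$ are supported in $[-\sqrt n,n+\sqrt n]$. Set $v=\chi[n]u^++\overline\chi[n]u^-$. For large $n$, we have $v_k=u_k$ for all integers $k\le an$ and $v_k=0$ for all integers $k\ge bn$. Thus $v$ belongs to $\CC^n$ and is an $(a,b)$-cut of $u$. By \eqref{both} and $w\lesssim w^\pm$, it satisfies (U).
\end{proof}

The lower bound passes to covers that depend on $n$ and need not consist of intervals. In particular, it applies to BJ and BGS.

\begin{corollary}\label{any-cover}
Let $f$ have zeros of finite one-sided orders.
\begin{enumerate}[nolistsep,leftmargin=*]
\item Fix $\nu$ and $q\in(0,1)$. For every $n$, take any cover of $[0,1]$ by $\nu$ sets of diameter at most $q$. Then
\[ S_n(f)\gtrapprox n^{\Delta\omega_q},\qquad\omega_q=\frac2\pi\arcsin\frac{1-q}{1+q}. \]
\item For the covers $\{[0,b_n],[a_n,1]\}$, where $a_n\le b_n$ tend to the same limit $c\in(0,1)$, we have $S_n(f)\gtrapprox n^\Delta$.
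\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $a=(1-q)/2$ and $b=(1+q)/2$, so that $\omega(a,b)=\omega_q$. Every set of the cover lies in $[0,b]$ or in $[a,1]$. Grouping the terms of a splitting accordingly shows that the splitting constant of $\{[0,b],[a,1]\}$ is at most $\nu S_n(f)$. Now apply Theorem~\ref{arcsine}.

2. Compare in the same way with $\{[0,c+\delta],[c-\delta,1]\}$, and note that $\omega(c-\delta,c+\delta)\to1$ as $\delta\to0$.
\end{proof}

\subsection{Bounded condition numbers and doubling symbols}

A symbol with $\Delta>0$ assigns very different masses to two adjacent intervals of the same small length. Our second main result shows that, in every dimension, some defect of this kind is necessary for the condition number to be unbounded. Given $f\ge0$ in $L^1(\TT^d)$, let $\mu$ be the measure $(2\pi)^{-d}f(\theta)\dd\theta$ on $\RR^d$, and let $Q(\theta,r)=\theta+[-r,r]^d$.

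\begin{definition}[\textbf{doubling and diffuse symbols}]\hfill
\begin{itemize}[nolistsep,leftmargin=*]
\item The symbol $f$ is doubling if there is $C$ such that $\mu(Q(\theta,2r))\le C\mu(Q(\theta,r))$ for all $\theta$ and all $0<r\le1$. By periodicity, such a bound then holds for all $r>0$.
\item The symbol $f$ is diffuse if there are positive constants $c$ and $c_1,c_2,\ldots$ with the following property. For all $\theta$, all $0<r\le1$ and all $m\ge1$, if $Q(\theta,2r)$ is divided into $m^d$ congruent subcubes, then at least $cm^d$ of them have $\mu$-measure at least $c_m\mu(Q(\theta,r))$.
\end{itemize}
\end{definition}

\begin{remark}
Doubling symbols are diffuse. A symbol is also diffuse if, for all $\theta$ and $r\le1$, it is at least a fixed multiple of its essential supremum over $Q(\theta,r)$ on a fixed fraction of $Q(\theta,2r)$. For $d=1$, this covers every continuous symbol with finitely many zeros that is monotone on either side near each zero, whatever its rate of vanishing.
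\end{remark}

The proof of item~1 below uses a maximal function in the manner of the weighted polynomial inequalities of Mastroianni and Totik \cite{MT} and Dai \cite{Dai}.

\begin{theorem}\label{doubling}
Let $d\ge1$, let $f\in L^1(\TT^d)$ be nonnegative and not zero a.e., and let $\{\Omega_1,\ldots,\Omega_\nu\}$ be a cover of $[0,1]^d$ independent of $n$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item Suppose that the interiors of the sets $\Omega_i$ relative to $[0,1]^d$ cover $[0,1]^d$. If $f$ is doubling, then $S_n(f)\lesssim1$.
\item Suppose that every $\Omega_i$ has diameter less than $1$ in the maximum norm. If $f$ is diffuse and $S_n(f)\lesssim1$, then $f$ is doubling.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta\in C_c^\infty(\RR^d)$ equal to $1$ on $[0,1]^d$, and write $\eta(x)=\int\check\eta(s)\ee^{\ii s\cdot x}\dd s$. For $u\in\CC^{n^d}$ we have $u=\eta[n]u$. Hence every function $p(s)=\hat u(\theta+s/n)$ satisfies
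\begin{equation}\label{reproducing}
p(s)=\int_{\RR^d}\check\eta(\xi-s)p(\xi)\dd\xi.
\end{equation}
In particular, a bound $|p(s)|\le M(1+|s|)^\beta$ on $\RR^d$ implies $|\nabla p|\lesssim M$ on every fixed bounded set.

\medskip

\noindent{\em Proof of item 1.}
Choose $\beta>0$ such that $\mu(Q(\theta,Rr))\lesssim R^\beta\mu(Q(\theta,r))$ for all $r>0$ and $R\ge1$. For $u\in\CC^{n^d}$, define
\[ \mathcal Mu(\theta)=\max_{s\in\RR^d}|\hat u(\theta+s/n)|(1+|s|)^{-\beta}. \]
Fix $\theta$, let $s_0$ attain the maximum, and set $\theta'=\theta+s_0/n$ and $M=|\hat u(\theta')|$. Then $|\hat u(\theta'+s/n)|\le M(1+|s|)^\beta$ for all $s$. By \eqref{reproducing}, there is a constant $c\in(0,1)$ such that $|\hat u|\ge M/2$ on $Q(\theta',c/n)$. For $\xi$ in this cube, we have $\mu(Q(\xi,1/n))\lesssim\mu(Q(\theta',c/n))$ and $1+n|\xi-\theta|\lesssim1+|s_0|$. Therefore
\[ \mathcal Mu(\theta)^2\lesssim\int_{\RR^d}\frac{|\hat u(\xi)|^2}{(1+n|\xi-\theta|)^{2\beta}}\,\frac{\dd\mu(\xi)}{\mu(Q(\xi,1/n))}. \]
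Summing over dyadic shells gives $\int_{\RR^d}(1+n|\xi-\theta|)^{-2\beta}\dd\mu(\theta)\lesssim\mu(Q(\xi,1/n))$. By Fubini's theorem and periodicity, we obtain $\int_{\TT^d}(\mathcal Mu)^2\dd\mu\lesssim\|u\|_f^2$.

Take $\chi_1,\ldots,\chi_\nu\in C_c^\infty(\RR^d)$ with sum $1$ on $[0,1]^d$ and with $\chi_i=0$ on $[0,1]^d\setminus\Omega_i$. The vectors $u^{(i)}=\chi_i[n]u\in V_i$ add up to $u$, and
\[ |\widehat{u^{(i)}}(\theta)|\le\int_{\RR^d}|\check\chi_i(s)|\,|\hat u(\theta+s/n)|\dd s\lesssim\mathcal Mu(\theta). \]
Hence $\|u^{(i)}\|_f\lesssim\|u\|_f$.

\medskip

\noindent{\em Proof of item 2.}
Consider the reciprocal of the Christoffel function,
\[ B_n(\theta)=\max\{|\hat u(\theta)|^2:\ u\in\CC^{n^d},\ \|u\|_f=1\}. \]
It is continuous in $\theta$ and nondecreasing in $n$, and $B_1$ is a positive constant. Let $q<1$ bound the diameters of the sets $\Omega_i$. After a translation of the indices, every vector of $V_i$ is supported in $\{1,\ldots,\lfloor qn\rfloor+1\}^d$. Splitting $u$ therefore gives $B_n\le\nu S_n(f)B_{\lfloor qn\rfloor+1}$. By iteration, there are $C$ and $\beta\ge d$ such that
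\begin{equation}\label{christoffel}
B_n(\theta)\le C(n/m)^\beta B_m(\theta),\qquad1\le m\le n.
\end{equation}

We claim that $\Lambda_n(\theta)=B_n(\theta)\mu(Q(\theta,1/n))$ is bounded. Otherwise, there is a sequence of pairs $(n,\theta_n)$ such that $\Lambda_n(\theta_n)=\max_{m\le n}\max_\theta\Lambda_m(\theta)\to\infty$. For each pair, choose $u\in\CC^{n^d}$ with $\hat u(\theta_n)=1$ and $\|u\|_f^2=1/B_n(\theta_n)$, and set $p_n(s)=\hat u(\theta_n+s/n)$.

Given $s$, let $\theta'=\theta_n+s/n$ and $m=\max\{1,\lfloor n/(1+|s|)\rfloor\}$. We have $B_m(\theta')\le B_n(\theta_n)$. For $m=1$, this holds because $B_1$ is constant. For $m>1$, it follows from $\Lambda_m(\theta')\le\Lambda_n(\theta_n)$ and $Q(\theta',1/m)\supseteq Q(\theta_n,1/n)$. By \eqref{christoffel},
\[ |p_n(s)|^2\le B_n(\theta')/B_n(\theta_n)\lesssim(1+|s|)^\beta. \]
By \eqref{reproducing} and the Arzel\`a--Ascoli theorem, a subsequence of $p_n$ converges locally uniformly to a function $p$ of polynomial growth that satisfies \eqref{reproducing} and $p(0)=1$. By \eqref{reproducing}, $p$ is real analytic. Its zeros in $[-2,2]^d$ thus form a compact set of Lebesgue measure zero.

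Let $c,c_1,c_2,\ldots$ be the constants in the definition of a diffuse symbol. Fix $m$ so large that fewer than $cm^d$ of the $m^d$ congruent closed subcubes of $[-2,2]^d$ contain a zero of $p$. On the other subcubes, $|p_n|\ge c'>0$ for large $n$ in the subsequence. At least one of them corresponds to a subcube of $Q(\theta_n,2/n)$ with $\mu$-measure at least $c_m\mu(Q(\theta_n,1/n))$. Hence
\[ 1/B_n(\theta_n)=\|u\|_f^2\ge(c')^2c_m\,\mu(Q(\theta_n,1/n)), \]
which contradicts $\Lambda_n(\theta_n)\to\infty$. The claim is proved.

It follows that
\begin{equation}\label{growth}
\mu(Q(\theta,r))\lesssim(nr)^\beta/B_n(\theta),\qquad r\ge1/n.
\end{equation}
Indeed, for $r\le1$ we apply the claim and \eqref{christoffel} with $m=\lfloor1/r\rfloor$. For $r>1$ we use $\mu(Q(\theta,r))\lesssim r^d/B_1$ and \eqref{christoffel} with $m=1$. The constants in \eqref{growth} and in the rest of the proof are valid for all $n\ge1$.

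Finally, let $L$ be a large integer, and fix a nonzero function $\eta_0\ge0$ in $C_c^\infty((0,1)^d)$. Let $u\in\CC^{(Ln)^d}$ be the multiple of $(\eta_0(k/(Ln))\ee^{-\ii k\cdot\theta})_k$ with $\hat u(\theta)=1$. By Poisson summation, $|\hat u(\theta+\xi)|^2\lesssim(1+Ln|\xi|)^{-\beta-1}$ for $|\xi|\le\pi$. Using \eqref{christoffel} and \eqref{growth}, with constants independent of $L$, we get
\begin{align*}
\frac1{B_n(\theta)}\lesssim\frac{L^\beta}{B_{Ln}(\theta)}\le L^\beta\|u\|_f^2&\lesssim L^\beta\mu(Q(\theta,1/n))+L^\beta\sum_{j\ge0}(2^jL)^{-\beta-1}\mu(Q(\theta,2^{j+1}/n))\\
&\lesssim L^\beta\mu(Q(\theta,1/n))+\frac1{LB_n(\theta)}.
\end{align*}
For $L$ large and fixed, this yields $1/B_n(\theta)\lesssim\mu(Q(\theta,1/n))$. Given $r\le1$, take $n=\lceil1/r\rceil$. Then \eqref{growth} gives $\mu(Q(\theta,2r))\lesssim1/B_n(\theta)\lesssim\mu(Q(\theta,r))$.
\end{proof}

\section{Applications to GLT preconditioning}\label{sec:app}

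A large condition number need not slow down a Krylov method, since a few isolated outliers are removed in a few steps. In this section we show that, for $d\ge2$, the outliers produced by Theorem~\ref{arcsine} can be so densely spaced that the classical condition number bound for PCG has the right exponent.

\begin{definition}[\textbf{worst-case iteration count}]
Let $A=T_n(F)$ be HPD and let $P$ be invertible. We denote by $k(P)$ the least $k$ with the following property: for every vector $e$ there is a polynomial $q$ of degree at most $k$ such that $q(0)=1$ and $\|q(P^{-1}A)e\|_F\le\frac12\|e\|_F$.
\end{definition}

If $P$ is HPD, then $k(P)$ is the worst-case number of PCG iterations that halve the energy norm of the error, in exact arithmetic. In general, it is a lower bound for that number for every Krylov method preconditioned by $P$, including GMRES.

We need an inequality for polynomials bounded on a net. The device of multiplying by $(1-x^2)^m$ is taken from Paturi \cite{Paturi}.

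\begin{lemma}\label{net}
Let $X\subseteq[-1,1]$, and suppose that every point of $[-1,1]$ is within distance $h$ of a point of $X$. Let $p$ be a real polynomial of degree at most $2m$ with $p(0)=1$ and $|p|\le\frac12$ on $X$. Then $m\ge1/(100h)$.
\end{lemma}
\begin{proof}
Clearly $m\ge1$, so we may assume $h<1/100$. Let $R(x)=p(x)(1-x^2)^m$, and let $M=|R(x_0)|\ge1$ be the maximum of $|R|$ on $[-1,1]$. We have $|p|\le(4/3)^mM$ on $[-\frac12,\frac12]$. By Chebyshev's extremal property, $|p|\le4^{2m}(4/3)^mM$ on $[-1,1]$. Hence $1-x_0^2\ge3/64$, and so $|x_0|<0.98$. On $[-0.99,0.99]$, Bernstein's inequality gives $|R'(x)|\le4mM/\sqrt{1-x^2}\le30mM$. Comparing $x_0$ with a point of $X$ within distance $h$, we get $M\le\frac12+30mhM$. Thus $mh\ge1/60$.
\end{proof}

\begin{theorem}\label{krylov}
Let $f$ have zeros of finite one-sided orders, with $\max\{\alpha_j^+,\alpha_j^-\}=2$ for every $j$ and with $\Delta>0$. Let $d\ge2$ and $A=T_n(F)$, where
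\[ F(\theta)=f(\theta^{(1)})+\sum_{l=2}^d\bigl(2-2\cos\theta^{(l)}\bigr),\qquad\theta=(\theta^{(1)},\ldots,\theta^{(d)}). \]
Consider the strips $\Omega_i\times[0,1]^{d-1}$, where $\{\Omega_1,\ldots,\Omega_\nu\}$ is an interval cover with exponent $\omega$. Then
\[ k(P_n^{AS})=n^{\Delta\omega/2+o(1)}. \]
If $\nu=2$, then also $k(P_n^{MS})=n^{\Delta\omega/2+o(1)}$.
\end{theorem}
\begin{proof}
We have $A=T_n(f)\otimes I+I\otimes L$, where $L$ is the $(d-1)$-level discrete Laplacian. The strips leave the second factor unrestricted. Diagonalizing $L$ therefore turns $A$ and all the projections $\Pi_i$ into direct sums of the corresponding unilevel matrices for the symbols $f+t$, where $t\in(0,4(d-1))$ runs through the eigenvalues of $L$. In particular, by Theorem~\ref{arcsine},
\begin{equation}\label{SF}
S_n(F)=\max_tS_n(f+t)\lessapprox n^{\Delta\omega}.
\end{equation}

\noindent{\em A net of eigenvalues.}
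The eigenvalues of $L$ include
\[ t_l=4(d-1)\sin^2\frac{l\pi}{2n+2}\asymp\frac{l^2}{n^2},\qquad l=1,\ldots,n. \]
Set $s_l=S_n(f+t_l)^{-1/2}$. By Lemma~\ref{abstract}, each $s_l^2$ is an eigenvalue of $(P_n^{AS})^{-1}A$. The assumption on the orders gives $\Delta\le2$ and $K_n(t_l)\asymp1+n^\Delta/l^2$. Since $\omega<1$, Theorem~\ref{arcsine} yields
\[ h:=\max_{1\le l\le n}\frac{s_l}l\lessapprox n^{-\Delta\omega/2},\qquad s_*:=\min\{s_n,\tfrac12\}\gtrapprox1. \]
For $0<t\le t'$ we have $f+t\le f+t'\le(t'/t)(f+t)$, and so $S_n(f+t)\le(t'/t)S_n(f+t')$. As $t_{l+1}/t_l\le(1+1/l)^2$, it follows that
\[ s_1\le h,\qquad s_{l+1}\le(1+1/l)s_l\le s_l+h. \]
For large $n$ we have $h\le s_*$. Every $s\in[0,s_*]$ is then within distance $h$ of some $s_l\le s_*$: take $l=1$ if $s<s_1$, and otherwise take the largest $l$ with $s_l\le s$. Hence the set
\[ X=\{\pm s_l/s_*:\ s_l\le s_*\} \]
satisfies the hypothesis of Lemma~\ref{net} with $h/s_*\lessapprox n^{-\Delta\omega/2}$ in place of $h$.

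\medskip

\noindent{\em From vectors to polynomials.}
We use an observation of Greenbaum \cite{Greenbaum}. Suppose that $P^{-1}A$ has real eigenvalues $x_1,\ldots,x_J$ with eigenvectors $e_1,\ldots,e_J$ that are orthonormal in the energy inner product. Let $\mathcal Q$ be the set of real polynomials of degree at most $k(P)$ with $q(0)=1$. For a probability vector $(\pi_j)$, apply the definition of $k(P)$ to $e=\sum_j\sqrt{\pi_j}\,e_j$ and take the real part of the polynomial. This gives $\min_{q\in\mathcal Q}\sum_j\pi_jq(x_j)^2\le\frac14$. The sum is convex in $q$ and linear in $(\pi_j)$. By the minimax theorem, there is a single $q\in\mathcal Q$ with $|q(x_j)|\le\frac12$ for all $j$.

\medskip

\noindent{\em The AS preconditioner.}
The matrix $(P_n^{AS})^{-1}A$ is self-adjoint in the energy inner product. Apply the observation to the distinct numbers $s_l^2$, and then apply Lemma~\ref{net} to $p(x)=q(s_*^2x^2)$. We obtain $k(P_n^{AS})\ge s_*/(100h)\gtrapprox n^{\Delta\omega/2}$. The opposite bound follows from \eqref{SF} and the classical Chebyshev estimate $k(P_n^{AS})\lesssim S_n(F)^{1/2}$.

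\medskip

\noindent{\em The MS preconditioner for $\nu=2$.}
Let $Q_i=I-\Pi_i$. The range of $Q_2$ is invariant under $E=Q_2Q_1$. On this range $E$ coincides with $Q_2Q_1Q_2$, which is self-adjoint and positive semidefinite in the energy inner product. We recall how its spectrum is related to that of $\Pi_1+\Pi_2$; see \cite{BM}. Suppose that $(\Pi_1+\Pi_2)v=\lambda v$ with $v\ne0$ and $0<\lambda<1$. Multiplying by $Q_1$ and by $Q_2$ gives
\[ Q_1Q_2v=(1-\lambda)Q_1v,\qquad Q_2Q_1v=(1-\lambda)Q_2v. \]
Moreover $Q_2v\ne0$, since otherwise $\Pi_1v=(\lambda-1)v$. Thus $Q_2v$ is an eigenvector of $I-E$ with eigenvalue $\lambda(2-\lambda)$.

Apply the observation to the distinct numbers $s_l^2(2-s_l^2)$ with $s_l\le s_*$, and then apply Lemma~\ref{net} to $p(x)=q(s_*^2x^2(2-s_*^2x^2))$. We obtain $2k(P_n^{MS})\ge s_*/(100h)\gtrapprox n^{\Delta\omega/2}$. Conversely, one multiplication by $E$ maps any vector into the range of $Q_2$ without increasing its norm. On that range, the spectrum of $I-E$ lies in $[1/(8S_n(F)),1]$ by Lemma~\ref{abstract}. The Chebyshev estimate and \eqref{SF} give $k(P_n^{MS})\lessapprox n^{\Delta\omega/2}$.
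\end{proof}

\begin{example}\label{explicit}
Let
\[ f(\theta)=\cos^2\theta+\cos\theta+|\cos\theta|. \]
This function is even and Lipschitz. It vanishes only at $\pm\pi/2$, with order $1$ on one side and order $2$ on the other, so $\Delta=1$. For $d=2$, the matrices $T_n(F)$ of Theorem~\ref{krylov} are real symmetric positive definite, and $F$ vanishes only at $(\pm\pi/2,0)$. The relations \eqref{cluster} hold for every cover by strips as in that theorem.

For the strips $[0,\frac23]\times[0,1]$ and $[\frac13,1]\times[0,1]$, we have $\omega=\frac2\pi\arcsin\frac12=\frac13$. The AS-preconditioned eigenvalues are clustered at $\{1,2\}$, yet PCG needs $n^{1/6+o(1)}$ iterations in the worst case. For a centered overlap $[a,b]$ of another width, formula \eqref{omega} gives the following exponents.
\begin{center}
\begin{tabular}{lccccc}
\toprule
overlap width $b-a$ & $1/50$ & $1/5$ & $1/3$ & $1/2$ & $4/5$\\
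\midrule
exponent $\omega$ & $0.821$ & $0.465$ & $0.333$ & $0.216$ & $0.071$\\
\bottomrule
\end{tabular}
\end{center}
Note that $\cos^2\theta\le f(\theta)\le3|\cos\theta|$. If $f$ is replaced by either of these two bounds, then $F$ is a sum of doubling symbols and hence doubling. By Theorem~\ref{doubling}, the iteration count on the same strips is then bounded. The slow convergence is therefore caused by the asymmetry of the zeros, and not by their orders.
\end{example}

\section{Conclusions and perspectives}\label{sec:c}

The symbol relations of \cite{GRS} cannot be strengthened to convergence bounds independent of $n$, even for real symmetric positive definite Toeplitz sequences with two zeros of finite order and two subdomains with an arbitrarily large fixed overlap. For unilevel symbols with zeros of finite one-sided orders, a fixed overlap turns the contrast $n^\Delta$ into a condition number $n^{\Delta\omega+o(1)}$. For doubling symbols and fixed overlaps, the strengthening is valid in every dimension.

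The following problems remain open.
\begin{enumerate}[nolistsep,leftmargin=*]
\item Theorem~\ref{arcsine} determines the exponent only. We have not identified the factor $n^{o(1)}$, nor the transition to overlaps that shrink with $n$, for which Corollary~\ref{any-cover} gives just a lower bound.
\item Item~2 of Theorem~\ref{doubling} assumes that the symbol is diffuse. We do not have a characterization of bounded condition numbers without this assumption, or for the matrix-valued symbols allowed in \cite{GRS}.
\item Theorem~\ref{krylov} relies on the separable structure of $F$ and on strips. The exact iteration count for general multilevel covers is not determined here.
\end{enumerate}

\end{document}
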